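# Random field theory for Mann–Whitney fields: an exact kinematic formula and sharp tail probabilities for maximal discrimination

Claude

*Autonomous unpublished manuscript*

An empirical discrimination surface is a random field of Mann–Whitney statistics, and the significance of its maximum depends on the whole set that was searched. We develop a null theory for such fields. First, we give an exact, distribution-free formula for the permutation mean of the Euler characteristic of their excursion sets, valid for continuous subanalytic scores. The other results concern $n\to\infty$ participants in groups of proportional sizes. For any $\exp(n^{o(1)})$ rankings without ties, the ratio of the corrected to the exact pointwise $p$-value is asymptotically that of a Gaussian field with the Spearman correlations. This holds at all standardized thresholds from $1$ to $n^{1/2-\delta}$ and needs no model for the data. For smooth, nondegenerate, independent and identically distributed fields on a $d$-dimensional polytope, we find the sharp tail of the maximum at every fixed level of the area under the curve in $(1/2,1)$. Under further analyticity and nondegeneracy conditions, the expected Euler characteristic exceeds this tail by a factor of order $n^{d/2}$, so the Euler characteristic heuristic fails.

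**KEYWORDS** discrimination surface, Euler characteristic, large deviations, Mann–Whitney statistic, permutation test, random field theory

## 1 | INTRODUCTION

Comparing brain shape between patients and controls usually involves a search. Martos and de Carvalho[1] attach an asymmetry score to each interval of a brain contour, estimate the area under the ROC curve of each score by a Mann–Whitney statistic, and report the interval where this *discrimination surface* is most extreme. In their schizophrenia study the extreme value was 0.66, and its significance was assessed with the normal approximation for a single interval. What such an analysis needs is the probability that *some* interval would discriminate that well by chance.

In neuroimaging this probability is traditionally approximated by the expected Euler characteristic of an excursion set.[2,3] The Gaussian kinematic formula gives that expectation for $t$, $F$ and other statistics built from Gaussian fields.[4,5] The approximation is extremely accurate for smooth Gaussian fields,[6] and tilted versions exist for sums of smooth fields.[7] A Mann–Whitney field, however, is piecewise constant, and the scores being ranked are rarely Gaussian. Permutation tests remain valid,[8] but plain simulation cannot reach very small $p$-values and does not explain how the correction depends on the data.

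In this article, we obtain both the expected Euler characteristic and the tail probability. Theorem 1 is an exact kinematic formula for continuous subanalytic scores, in which Euler characteristics of tie sets replace curvatures. Theorem 2 gives its large-sample form for analytic fields with finitely many random coefficients. Theorem 3 shows that, for any $\exp(n^{o(1)})$ rankings without ties, the multiplicity correction is Gaussian with vanishing *relative* error, at standardized thresholds up to $n^{1/2-\delta}$. Theorem 4 reaches thresholds of order $n^{1/2}$ for smooth nondegenerate fields, where the relevant geometry depends on the level. Where Theorems 2 and 4 both apply with nonzero constants, their answers differ by a factor of order $n^{d/2}$.

Some connections should be noted. Takemura and Kuriki[9] showed that tube formulas can fail when the critical radius is zero; the failure found here grows with the sample size. Gaussian approximations with vanishing absolute error are known for maximally selected statistics[10] and for maxima of high-dimensional sums.[11] Moderate deviation theorems for maxima[12,13] compare the tail itself with a Gaussian tail, which for even one Mann–Whitney statistic stops being accurate at thresholds of order $n^{1/4}$. Theorem 3 passes this barrier because all marginals of a rank field have the same known law, which can be factored out.

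The proofs borrow conditional exponential tilting from Robinson,[16] the decomposition over locations from Siegmund and Yakir,[14] and smooth maxima and randomized Lindeberg interpolation from the high-dimensional literature.[11,17] The formula in Theorem 4 has the same general shape as that of Rabinowitz and Siegmund[15] for smoothed Poisson fields.

Section 2 fixes the setting. Section 3 treats the Euler characteristic and Section 4 the tail probability. Section 5 discusses limitations. Proofs are given in Appendices A.1 to A.5.

## 2 | MANN–WHITNEY FIELDS

Let $Y_1,\dots,Y_n$ be the score fields of $n=n_D+n_{\bar D}$ participants over a search set $T$. Let $\varepsilon_i=1$ for diseased participants and $\varepsilon_i=0$ for controls. The Mann–Whitney field and its excursion set at an integer level $u$ are

$$U(t)=\sum_{i,j}\varepsilon_i(1-\varepsilon_j)I\{Y_i(t)\ge Y_j(t)\},\qquad A_u=\{t\in T:U(t)\ge u\}.$$

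Apart from the treatment of ties, which here makes $A_u$ closed, $U(t)/(n_Dn_{\bar D})$ is the empirical discrimination surface. Where there are no ties, $R(t)$ denotes the vector of ranks.

We write $P^*$ and $E^*$ for the permutation distribution, under which the fields are fixed and the $n_D$ diseased labels are assigned uniformly at random. Let $Q_n(u)$ be the exact tail probability of a single Mann–Whitney statistic without ties. Define the *multiplicity factor* and the standardized threshold by

$$\mathcal M_n(u)=\frac{P^*\{\max_T U\ge u\}}{Q_n(u)},\qquad z=\frac{u-n_Dn_{\bar D}/2}{\sigma},\qquad \sigma^2=\frac{n_Dn_{\bar D}(n+1)}{12}.$$

If the fields are independent and identically distributed, then $P\{\max_TU\ge u\}=Q_n(u)\,E\mathcal M_n(u)$.

We use the following assumptions. In A2 and A3, $T\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, the $Y_i$ are independent copies of a continuous field $Y$ with continuous marginal distribution functions $F_t$, and $V(t)=F_t\{Y(t)\}$.

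**(A1)** $\rho_n=n_D/n\to\rho\in(0,1)$.

**(A2)** $V$ has $C^2$ paths, all moments of its $C^2$ norm are finite, and $E\{V(s)-V(t)\}^2\ge c|s-t|^2$ on $T$ for some $c>0$.

**(A3)** $Y(t)=\Psi(W,t)$, where the finite-dimensional random vector $W$ has a density and takes values in an open set $\Xi$. The function $\Psi$ is a polynomial in $W$ whose coefficients are real analytic near $T$, and $\nabla_W\Psi\neq0$ on $\Xi\times T$.

We say that $u$ has *level* $\lambda\in(1/2,1)$ if $u/(n_Dn_{\bar D})\to\lambda$. To this level we attach the unique logistic function $p(x)=(1+e^{-\alpha-\beta x})^{-1}$ with

$$\int_0^1p(x)\,dx=\rho,\qquad \int_0^1(x-\tfrac12)\,p(x)\,dx=\rho(1-\rho)(\lambda-\tfrac12), \tag{1}$$

and we put $w=p(1-p)$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$, and $Z$ is a standard normal variable.

## 3 | EULER CHARACTERISTIC OF EXCURSION SETS

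### 3.1 | An exact kinematic formula

Let $Y_{(1)}(t)\le\dots\le Y_{(n)}(t)$ be the ordered scores. For $J\subset\{1,\dots,n-1\}$, define the *tie set*

$$T_J=\{t\in T: Y_{(j)}(t)=Y_{(j+1)}(t)\text{ for all }j\in J\}.$$

Joining $j$ to $j+1$ for each $j\in J$ splits $\{1,\dots,n\}$ into blocks. Let $U_J$ have the probability generating function

$$E\,q^{U_J}=\binom n{n_D}^{-1}q^{-n_D(n_D+1)/2}\,[x^{n_D}]\prod_{\text{blocks }B}\ \sum_{k=0}^{|B|}\binom{|B|}{k}x^kq^{\,k\max B-k(k-1)/2}, \tag{2}$$

where $[x^{n_D}]$ extracts a coefficient. Put $\pi_J(u)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}P(U_{J'}\ge u)$.

**Theorem 1.** *Let $T$ be a compact polyhedron and let $Y_1,\dots,Y_n$ be continuous subanalytic functions on $T$, for instance piecewise polynomial or real analytic near $T$. Then, for all group sizes and all $u$,*

$$E^*\chi(A_u)=\sum_J\chi(T_J)\,\pi_J(u).$$

As in the Gaussian kinematic formula, each term is a geometric factor times a universal function of the threshold. The factors $\chi(T_J)$ are read from the unlabeled images. Under A3, almost surely only sets with $|J|\le d$ contribute (Appendix A.3). When $T$ is an interval, $\chi(A_u)$ counts components, so the formula is a finite-sample upper bound for the corrected $p$-value.

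### 3.2 | Large-sample behavior

Let $\mathcal Z=\{t\in T:Y_{2k-1}(t)=Y_{2k}(t),\ k=1,\dots,d\}$ be the set where $d$ given pairs tie simultaneously. Under A3 its cardinality is almost surely bounded by a constant. Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials.

**Theorem 2.** *Suppose A1 and A3 hold.*

1. *If $z\to z_0\in[1,\infty)$, then*
$$E\chi(A_u)=\frac{E|\mathcal Z|}{d!}\{3\rho(1-\rho)n\}^{d/2}\,\mathrm{He}_{d-1}(z_0)\phi(z_0)+o(n^{d/2}).$$
2. *If $u$ has level $\lambda\in(1/2,1)$, then*
$$\frac{E\chi(A_u)}{n^d\,Q_n(u)}\to\mathcal E_\lambda=\frac{(\beta/2)^d}{d!}\,E\sum_{t\in\mathcal Z}\prod_{k=1}^d w\{V_{2k}(t)\}.$$

Part 1 has the familiar Gaussian shape, but it grows with $n$. Informally, a path of unit length meets about $n^2$ rank exchanges, each moving $U$ by at most one, while the trend of $U$ is of order $n^{3/2}$. Each passage through a level therefore consists of about $n^{1/2}$ crossings, and the Euler characteristic counts them all.

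## 4 | SIGNIFICANCE OF MAXIMAL DISCRIMINATION

### 4.1 | Arbitrary finite search sets

Let $T$ be finite. Let $G$ be the centered Gaussian field whose covariance at $(s,t)$ is the Spearman correlation between $R(s)$ and $R(t)$, and put $\mathcal M_G(z)=P\{\max_TG\ge z\}/\bar\Phi(z)$.

**Theorem 3.** *Suppose A1 holds and fix $\delta\in(0,1/2)$. For any sequence of finite families of rankings without ties such that $\log|T|\le n^{o(1)}$, and any thresholds with $1\le z\le n^{1/2-\delta}$,*

$$P^*\{\max_TU\ge u\}=Q_n(u)\,\mathcal M_G(z)\,\{1+o(1)\}.$$

No smoothness, stationarity or sampling model is assumed, and the correlation matrix may be singular. Gaussian random field theory, applied to $G$, thus transfers to the Mann–Whitney field for pointwise $p$-values as small as $\exp(-cn^{1-2\delta})$. A two-sided search is covered by adding the reversed rankings to $T$.

**Remark 1.** The exponent $1/2$ cannot be reached. Take two rankings that differ by exchanging the lowest and highest participants, and let $u$ have level $\lambda$. Lemma 1 below, with $j=0$ and $a\in\{0,n-1\}$, gives

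$$\mathcal M_n(u)\to1+p(0)\{1-p(1)\}(e^\beta-1)=1+p(1)-p(0),$$

and this limit tends to $2$ as $\lambda\to1$. The Spearman correlation $r$ satisfies $2z^2(1-r)\le18+o(1)$, so (10) below gives $\limsup\mathcal M_G(z)\le2\Phi(3/\sqrt2)<2$.

### 4.2 | Smooth fields at a fixed level of discrimination

At a fixed level, the Spearman geometry is replaced by the metric

$$\Sigma_\lambda(t)=\beta^2\,E\big[w\{V(t)\}\,\nabla V(t)\nabla V(t)^{\mathsf T}\big].$$

**Theorem 4.** *Suppose A1 and A2 hold and $u$ has level $\lambda\in(1/2,1)$. Then*

$$n^{-d/2}\mathcal M_n(u)\to\mathcal V_\lambda=(2\pi)^{-d/2}\int_T\{\det\Sigma_\lambda(t)\}^{1/2}dt\in(0,\infty)\quad\text{in }L^1.$$

*In particular, $P\{\max_TU\ge u\}\sim\mathcal V_\lambda\,n^{d/2}Q_n(u)$.*

Combining Theorems 2 and 4 gives the following.

**Corollary 1.** *Suppose A1 to A3 hold, $P(\mathcal Z\ne\emptyset)>0$, and $u$ has level $\lambda\in(1/2,1)$. Then*

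$$\frac{E\chi(A_u)}{P\{\max_TU\ge u\}}\sim\frac{\mathcal E_\lambda}{\mathcal V_\lambda}\,n^{d/2}\to\infty.$$

**Example 1.** (Gaussian scores) Let $Y(t)=\langle W,\psi(t)\rangle$, where $W$ is standard normal and $\psi$ is an analytic embedding of $T$ into the unit sphere. Then A2 and A3 hold. Let $\mathcal L$ be the $d$-dimensional volume of $\psi(T)$ and $\omega_d$ that of the unit ball. The Kac–Rice formula[3] gives $E|\mathcal Z|=d!\,\omega_d\mathcal L/(2\pi)^d$. Sums and differences of the fields are independent, as are $Y(t)$ and $\nabla Y(t)$. Hence the ratio in Corollary 1 is asymptotic to

$$\omega_d\left(\frac{n\,[Ew\{\Phi(Z/\sqrt2)\}]^2}{8\pi\,E[w\{\Phi(Z)\}\phi(Z)^2]}\right)^{d/2},$$

whatever the covariance. As $\lambda\downarrow1/2$, this expression tends to $\omega_d\{\sqrt3\,n\rho(1-\rho)/4\}^{d/2}$. With $d=2$ and the group sizes 30 and 38 of the schizophrenia study, this leading term is about 23.

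**Example 2.** (Asymmetry scores) Let the difference between the left and right brain curves be $\langle W,\psi(x)\rangle$, with $W$ standard normal. Suppose the coordinates of $\psi$ are analytic near $[0,1]$, are linearly independent, and span a space containing the affine functions. Let $T$ be the triangle of intervals $t=(a,b)$ of length at least $\ell\in(0,1)$.

The asymmetry score is $Y(t)=W^{\mathsf T}B(t)W$, where $B(t)=\int_a^b\psi\psi^{\mathsf T}$ is positive definite, so A3 holds. Splitting $\log Y(t)$ into $\log|W|^2$ and an independent angular term shows that $V$ has bounded $C^2$ norm. It also shows that $V(s)\equiv V(t)$ only if $B(s)\propto B(t)$, and that a directional derivative of $V$ at $t$ vanishes identically only if that of $B$ is proportional to $B(t)$. Now $B(t)$, up to scale, smoothly determines the mean and variance of the uniform law on $[a,b]$, and hence $t$. By compactness, A2 holds.

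## 5 | DISCUSSION

Under the stated conditions, the significance of an interval of maximal discrimination is asymptotically the exact Mann–Whitney $p$-value times a geometric factor. That factor is governed by squared changes of rank. The Euler characteristic is governed by the number of rank exchanges, which is why it overstates the correction.

The results concern the permutation distribution and the null hypothesis of identically distributed fields, and they do not give confidence sets for the location of a true effect. Theorems 2 to 4 are asymptotic, and we have not assessed their accuracy in samples of clinical size. Theorem 3 excludes ties, under which the marginal laws vary with location. Theorem 4 excludes levels approaching perfect separation.

## APPENDIX A

Below, $m=n_D$, $I_u(x)=I\{x\ge u\}$, $\Delta$ is the forward difference operator, and $g$ is a standard normal vector in $\mathbb R^n$. Constants $c,C>0$ and all error terms are uniform over rankings and locations.

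### A.1 | Proof of Theorem 1

Let $J(t)=\{j:Y_{(j)}(t)=Y_{(j+1)}(t)\}$. The value $U(t)+m(m+1)/2$ is the rank sum obtained by giving the diseased participants the top ranks within each tied block. Its law under $P^*$ is therefore determined by (2) with $J=J(t)$. By Möbius inversion,

$$E^*I\{t\in A_u\}=\sum_{J\subset J(t)}\pi_J(u)=\sum_J\pi_J(u)I\{t\in T_J\}.$$

This is a linear relation among the indicators of finitely many compact subanalytic sets. Such sets are subcomplexes of a common triangulation.[18] Evaluating the relation on each open simplex, and summing with sign $(-1)^{\dim}$, gives the result. □

### A.2 | Auxiliary results

Assume A1, $z\ge1/2$, and that $u/(n_Dn_{\bar D})$ stays away from $1$. Fix a ranking $R$ and put $U=\sum\varepsilon_iR_i-m(m+1)/2$ for all $\varepsilon\in\{0,1\}^n$.

*Tilting.* Under $P_\theta$, let the $\varepsilon_i$ be independent Bernoulli variables with $\operatorname{logit}p_i=\theta_0+\theta R_i$, where $E_\theta\sum\varepsilon_i=m$ and $E_\theta U=u$. The parameters exist and are unique, since $(m,u)$ is interior to the convex support. They do not depend on $R$. Put $\beta_n=n\theta$ and $v_i^2=p_i(1-p_i)$. The identity

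$$z\sigma=\frac1{2n}\sum_{i,j}(R_i-R_j)(p_i-p_j)$$

shows that $\theta>0$. If $\beta_n\to\infty$ along a subsequence, the $p_i$ approach a step function of the rank, forcing $u/(n_Dn_{\bar D})\to1$. So $\beta_n$, and then $\theta_0$, are bounded, and $c\le p_i\le1-c$. The mean value theorem now gives

$$z\asymp\theta\sigma\asymp\beta_nn^{1/2},\qquad z=\theta\sigma\{1+O(\beta_n)\},\qquad v_i^2=\rho_n(1-\rho_n)\{1+O(\beta_n)\}. \tag{3}$$

If $u$ has level $\lambda$, every limit point of $(\theta_0,\beta_n)$ solves (1). The solution is unique by strict convexity, so $(\theta_0,\beta_n)\to(\alpha,\beta)$.

Let $X_i=(\varepsilon_i-p_i)/v_i$ and $\bar R=\sum v_i^2R_i/\sum v_i^2$. Write $(v_i)_i=\tau_1e_1$ and $(v_i(R_i-\bar R))_i=\tau_2e_2$ with $e_1,e_2$ orthonormal. Then $\tau_1\asymp n^{1/2}$, $\tau_2\asymp n^{3/2}$ and $\|e_j\|_\infty\le Cn^{-1/2}$. Put $S(x)=(\langle e_1,x\rangle,\langle e_2,x\rangle)$ and $\zeta=\theta\tau_2\asymp z$.

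*Fourier inversion.* On $\{\sum\varepsilon_i=m\}$ we have $P^*(\varepsilon)=Ke^{-\theta(U-u)}P_\theta(\varepsilon)$ for a constant $K$. Also

$$I_u(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{q^{x-u}}{1-q^{-1}}\,dy_2,\qquad q=e^{\theta+\mathrm iy_2}.$$

Impose $\sum\varepsilon_i=m$ by a second integral over $y_1\in[-\pi,\pi]$, and substitute $\xi=(\tau_1(y_1+y_2\bar R),\tau_2y_2)$. For any function $\varphi$ of the labels and integers $a$ and $j\ge0$, this gives

$$E^*\{\varphi\,\Delta^jI_u(U+a)\}=K'\int_\Omega E_\theta\{\varphi\,e^{\mathrm i\xi\cdot S(X)}\}\,q^a(q-1)^j\frac{\theta}{1-q^{-1}}\,d\xi. \tag{4}$$

Here $K'=K/(4\pi^2\tau_1\zeta)$, and $\Omega$, the image of $[-\pi,\pi]^2$, has area $O(n^2)$. On $\Omega$,

$$\frac\theta{1-q^{-1}}=\frac{\zeta}{\zeta+\mathrm i\xi_2}+O(\theta),\qquad |q-1|\le C\theta(1+|\xi|). \tag{5}$$

Moreover, $\sum_{r=1}^n\sin^2\{(y_1+y_2r)/2\}\ge c\min(n,|\xi|^2)$. For $|y_2|\le1/n$, this follows from $|y_1+y_2r|\le\pi+1$ and $|\xi|^2=\sum v_i^2(y_1+y_2R_i)^2$. Otherwise it follows from $|\sum_re^{\mathrm iy_2r}|\le(1-c)n$. Since $|1-p+pe^{\mathrm iy}|^2=1-4p(1-p)\sin^2(y/2)$, we obtain

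$$|Ee^{\mathrm i\xi\cdot S(X)}|\le C\exp\{-c\eta\min(n,|\xi|^2)\},\qquad\xi\in\Omega, \tag{6}$$

whenever the labels are independent and all but a bounded number have variance at least $\eta$.

Finally, put $h_j(\zeta)=E(1+\mathrm iZ/\zeta)^{j-1}$. Then $h_0(\zeta)=\zeta\bar\Phi(\zeta)/\phi(\zeta)\asymp1$, and $h_j(\zeta)=\zeta^{1-j}\mathrm{He}_{j-1}(\zeta)$ for $j\ge1$.

**Lemma 1.** *Let $\mathcal B$ be an event prescribing a bounded number of labels. Let $j$ and $a\theta$ be bounded, with $a=o(n^{3/2})$. Then*

$$E^*\{I_{\mathcal B}\,\Delta^jI_u(U+a)\}=\theta^jQ_n(u)\left\{e^{a\theta}P_\theta(\mathcal B)\frac{h_j(\zeta)}{h_0(\zeta)}+o(1)\right\}.$$

*Also, $Q_n(u)\sim2\pi K'h_0(\zeta)$ and $K\le CnQ_n(u)$.*

*Proof.* Divide (4), with $\varphi=I_{\mathcal B}$, by $K'\theta^j$. For fixed $\xi$, Lyapunov's theorem and (5) show that the integrand equals

$$e^{a\theta}P_\theta(\mathcal B)e^{-|\xi|^2/2}(1+\mathrm i\xi_2/\zeta)^{j-1}+o(1).$$

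By (5) and (6), the region $|\xi|^2>n$ contributes $o(1)$, and dominated convergence applies on the rest. So the integral is $2\pi e^{a\theta}P_\theta(\mathcal B)h_j(\zeta)+o(1)$. Taking $j=a=0$ and prescribing no labels gives the formula for $Q_n(u)$, and the first claim follows by division. The last follows from $\tau_1\zeta=O(n)$. □

From now on, $L$ satisfies $\log n\le L\le n^{o(1)}$, and $\kappa=L^2$. An event is *negligible* if its probability is $O(e^{-3L})$. The next lemma is a conditional central limit theorem with relative error.

**Lemma 2.** *Let $f(x)=[\sum_s\exp\{\kappa(\langle c_s,x\rangle-d_s)\}]^{-1}$, where the sum has at most $e^L$ terms and one of them is identically $1$. Suppose $|c_s|^2\le CL$ and $\|c_s\|_\infty\le Cn^{-\delta}$ for a fixed $\delta>0$.*

1. *If $|\langle c_s,e_j\rangle|\le CL^{-3}$ for all $s$ and $j=1,2$, then $E^*\{f(X)\mid U\ge u\}=\{1+o(1)\}Ef(g)+O(e^{-2L})$.*
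2. *If instead $X$ is defined with $p_i\equiv\rho_n$, and the coordinates of each $c_s$ sum to zero, then $E^*f(X)=\{1+o(1)\}Ef(g)+O(e^{-2L})$.*

*Proof.* We first prove part 1. By Lemma 1, $P^*(\cdot\mid U\ge u)$ has density at most $Cn$ with respect to $P_\theta$. Since $f\le1$, events that are negligible under $P_\theta$ contribute $O(e^{-2L})$.

*Smoothing.* Let $\eta=L^{-7}$. Obtain $X'$ from $X$ by redrawing each coordinate from $P_\theta$, independently with probability $\eta$. Under $P_\theta$, the sum $\langle c_s,X-X'\rangle$ has independent centered terms of size $O(n^{-\delta})$ and variance $O(L^{-6})$. By Bernstein's inequality, all these sums are $O(L^{-5/2})=o(1/\kappa)$ outside a negligible event. There $f(X)=\{1+o(1)\}f(X')$, so we may replace $f(X)$ by $f(X')$.

Put $\varphi_0(\xi)=E_\theta\{f(X')e^{\mathrm i\xi\cdot S(X)}\}$. The pair $(X,X')$ is exchangeable. Hence, given $X'$, the labels are independent with variances at least $c\eta$, and (6) gives

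$$|\varphi_0(\xi)|\le C\varphi_0(0)\exp\{-c\eta\min(n,|\xi|^2)\},\qquad\xi\in\Omega. \tag{7}$$

*Interpolation.* Let $(g_i,g_i')$ be independent standard normal pairs with correlation $1-\eta$. They match the first two moments of $(X_i,X_i')$. Define $\varphi_\tau$ like $\varphi_0$, after replacing each pair by its Gaussian counterpart independently with probability $\tau$. Then $\partial_\tau\varphi_\tau$ is the sum over $i$ of the expected change caused by replacing pair $i$.

Let $\gamma_s(x)=f(x)\exp\{\kappa(\langle c_s,x\rangle-d_s)\}$, so that $\sum_s\gamma_s=1$. By the inequalities of Jensen and Young, the third derivatives of $f(x')e^{\mathrm i\xi\cdot S(x)}$ in $(x_i,x_i')$ are bounded by a constant times

$$B_i(x')=f(x')\sum_s\gamma_s(x')\big(\kappa^3|c_{s,i}|^3+|\xi|^3n^{-3/2}\big).$$

Changing $x_i'$ by $y$ changes $B_i$ by a factor between $e^{-|y|}$ and $e^{|y|}$, because $\kappa n^{-\delta}\to0$. Expand to second order about $(x_i,x_i')=(0,0)$. The polynomial terms cancel. The remainder is at most $CEB_i$ with coordinate $i$ set to zero, and by independence this is at most $CEB_i$ under the full interpolated law. That law does not depend on $i$, and $\sum_i|c_{s,i}|^3\le CLn^{-\delta}$. Therefore

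$$|\partial_\tau\varphi_\tau(\xi)|\le C\varphi_\tau(0)\,(L^7n^{-\delta}+|\xi|^3n^{-1/2}).$$

At $\xi=0$, Gronwall's inequality gives $\varphi_\tau(0)\sim Ef(g)$ uniformly in $\tau$. It follows that $\int_{|\xi|\le L^5}|\varphi_0-\varphi_1|\,d\xi=o\{Ef(g)\}$. For $|\xi|>L^5$, use (7) and $|\varphi_1(\xi)|\le\varphi_1(0)e^{-\eta|\xi|^2/2}$. With (4) and (5), we get

$$\frac{E^*\{f(X')I_u(U)\}}{K'}=\int_{\mathbb R^2}\frac{\zeta\,\varphi_1(\xi)}{\zeta+\mathrm i\xi_2}\,d\xi+o\{Ef(g)\}.$$

*Inversion.* Since $(\zeta+\mathrm i\xi_2)^{-1}=\int_0^\infty e^{-\zeta x-\mathrm i\xi_2x}dx$, the integral equals

$$2\pi\zeta\int_0^\infty e^{-\zeta x-x^2/2}\,E\{f(g')\mid S(g)=(0,x)\}\,dx=2\pi h_0(\zeta)\,Ef(\tilde g),$$

where

$$\tilde g=(1-\eta)\{g-\langle e_1,g\rangle e_1-\langle e_2,g\rangle e_2+Z_\zeta e_2\}+(2\eta-\eta^2)^{1/2}g''.$$

Here $g''$ is a copy of $g$, $Z_\zeta$ has the law of $Z-\zeta$ given $Z\ge\zeta$, and $g,g'',Z_\zeta$ are independent. Outside a negligible event, $\max_s|\langle c_s,\tilde g-g\rangle|=O(L^{-5/2})$, so $f(\tilde g)=\{1+o(1)\}f(g)$. Dividing by $Q_n(u)/K'\sim2\pi h_0(\zeta)$ proves part 1.

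For part 2, $P^*$ is the product law with $p_i\equiv\rho_n$ conditioned on $\sum\varepsilon_i=m$, and its density is $O(n^{1/2})$. Formula (4) is replaced by

$$E^*f(X')=\{(2\pi)^{-1/2}+o(1)\}\int_{|\xi_1|\le\pi\tau_1}\varphi_0(\xi_1,0)\,d\xi_1.$$

The three steps apply with $\xi_2=0$ and the terms in $e_2$ omitted. □

Now let $T$ be a family of at most $e^L$ rankings. Define the smoothed multiplicity factor

$$\mathcal M^\circ(u)=\sum_tE^*\{\mu_t\mid U(t)\ge u\},\qquad\mu_t=\frac{e^{\kappa\theta U(t)}}{\sum_se^{\kappa\theta U(s)}},$$

where $\theta$ is the tilt belonging to $u$. Put $b_{st}=\theta\{R(s)-R(t)\}$ and $c_{st}=(v_ib_{st,i})_i$, with the $v_i$ computed from $R(t)$.

**Lemma 3.** *Let $z\ge L^4$ and $a=\lceil L^{-1/2}/\theta\rceil$. Then*

$$\mathcal M^\circ(u)\le\mathcal M_n(u)\le\{1+o(1)\}\mathcal M^\circ(u-a). \tag{8}$$

*Let $C_0$ be a sufficiently large constant. Suppose each $t$ has a set $N_t\subset T$ that contains all $s$ with $|b_{st}|^2\le C_0L$, and on which $|b_{st}|^2\le CL$ and $\|b_{st}\|_\infty\le Cn^{-\delta}$. Then*

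$$\mathcal M^\circ(u)=\{1+o(1)\}\sum_tEf_t(g)+o(1),\qquad f_t(x)=\Big[\sum_{s\in N_t}e^{\kappa(\langle c_{st},x\rangle-|c_{st}|^2/2)}\Big]^{-1}.$$

*Proof.* The first inequality in (8) holds because $\sum_t\mu_tI_u\{U(t)\}\le I\{\max U\ge u\}$. For the second, the tilt $\theta'$ belonging to $u-a$ satisfies $\theta'\asymp\theta$ by (3). On $\{\max U\ge u\}$, the corresponding weights give $\{t:U(t)<u-a\}$ mass at most $e^{L-\kappa\theta'a}=o(1)$. Also $Q_n(u-a)\sim Q_n(u)$ by Lemma 1. This proves (8).

Fix $t$, tilt at $R(t)$, and put $D_s=\langle b_{st},\varepsilon\rangle$, so that $\mu_t=(\sum_se^{\kappa D_s})^{-1}$. Let $k(x)=\log E_\theta e^{xD_s}$. Because $R(s)$ is a rearrangement of $R(t)$, the two tilted laws have the same normalizing constant. Hence $k(0)=k(1)=0$.

On $[0,1]$ we have $k''\ge c|b_{st}|^2$, so

$$P_\theta(D_s>-1)\le e^{1/2+k(1/2)}\le e^{1/2-c|b_{st}|^2/8}.$$

For large $C_0$, outside a negligible event, the terms with $s\notin N_t$ therefore add at most $e^{L-\kappa}$ to a sum that is at least $1$.

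For $s\in N_t$, we have $k''=|c_{st}|^2\{1+O(n^{-\delta})\}$ on $[0,1]$. Thus

$$D_s=\langle c_{st},X\rangle+k'(0)=\langle c_{st},X\rangle-|c_{st}|^2/2+O(Ln^{-\delta}).$$

So $\mu_t=\{1+o(1)\}f_t(X)$ outside a negligible event.

It remains to check the orthogonality condition of Lemma 2. We can write $\langle c_{st},e_j\rangle=\theta\sum_i\{R_i(s)-R_i(t)\}\,H\{R_i(t)\}$, where $H$ is smooth on $[1,n]$ and $|H'|\le Cn^{-3/2}$. Again by rearrangement, $\sum_i\int_{R_i(t)}^{R_i(s)}H=0$. Subtracting, we find

$$|\langle c_{st},e_j\rangle|\le C\theta n^{-3/2}|R(s)-R(t)|^2\le C|b_{st}|^2/z\le CL^{-3}.$$

Apply Lemma 2 and sum over $t$. The additive errors total $O(e^{-L})$. □

### A.3 | Proof of Theorem 2

We regroup the Euler characteristic by critical points, since the terms in Theorem 1 cancel heavily.

*General position.* A *tie pattern* consists of $l$ disjoint blocks of participants, each of size at least two. Its *rank* is $k=\sum(|B|-1)$, so it involves $k+l$ participants and $l\le k$. For each pattern and each relatively open face of $T$, including the interior, let $M$ be the part of the face where the scores agree within blocks.

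By A3, the map $(W_1,\dots,W_n)\mapsto(Y_1(t),\dots,Y_n(t))$ is a submersion for every $t$. By parametric transversality, almost surely every $M$ is cut out transversally, with codimension $k$ in its face. In particular, $M$ is empty if $k>d$. Near any point, the active ties and face constraints are therefore linear in suitable smooth coordinates.

By Sard's theorem, we can choose a vector $y$, not depending on the labels, with two properties. First, $\langle y,\cdot\rangle$ has only nondegenerate critical points on each $M$. Second, at no point of $M$ is $y$ normal to a larger manifold obtained by dropping constraints. The second choice is possible because those normal spaces, taken over $M$, form a bundle of dimension less than $d$.

Call $t$ *critical* if it is a critical point on the manifold $M$ of its own face and full tie pattern, and let $\iota(t)$ be its Morse index there. Up to relabeling there are finitely many patterns with $k\le d$. The number of isolated points is uniformly bounded in a globally subanalytic family.[18] Hence at most $Cn^{k+l}$ critical points have given $k$ and $l$, and $|\mathcal Z|\le C$.

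*Morse expansion.* For a set $H$ of diseased–control pairs, let $T^H=\{t:Y_i(t)\ge Y_j(t)\text{ for all }(i,j)\in H\}$. In the local coordinates above, $T^H$ is a convex polyhedral cone. The Morse formula for compact, locally convex stratified sets[3,19] states that

$$\chi(T^H)=\sum_{t\in T^H\text{ critical}}(-1)^{\iota(t)}\,\epsilon(t,H),$$

where $\epsilon(t,H)$ is $1$ if $\langle y,\cdot\rangle\ge0$ on the tangent cone of $T^H$ at $t$, and $0$ otherwise.

Newton's interpolation formula gives $I\{t\in A_u\}=\sum_H\Delta^{|H|}I_u(0)\,I\{t\in T^H\}$. Take Euler characteristics as in Appendix A.1. The tangent cone at $t$ depends only on the pairs in $H$ that are tied at $t$. Let $U^-(t)$ count the diseased–control pairs with $Y_i(t)>Y_j(t)$. Summing over subsets of those pairs, we obtain

$$\chi(A_u)=\sum_{t\text{ critical}}(-1)^{\iota(t)}\sum_{H\text{ tied at }t}\epsilon(t,H)\,\Delta^{|H|}I_u\{U^-(t)\}.$$

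If $|H|<k$, the tangent cone contains the tangent space of a larger manifold. Since $y$ is not normal to it, $\epsilon(t,H)=0$. So only differences of order at least $k$ occur.

*Averaging.* Fix a critical point, break its ties arbitrarily, and prescribe the labels of its at most $2d$ tied participants. Then $U^-(t)$ differs from the resulting Mann–Whitney statistic by a bounded constant. By Lemma 1, the point contributes $O\{\theta^kQ_n(u)\}$ to $E^*\chi(A_u)$. All points with given $k$ and $l$ contribute $O\{(n^2\theta)^kn^{l-k}Q_n(u)\}$. Since $n^2\theta\to\infty$, only $k=l=d$ matters.

These points are interior, have index zero, and carry $d$ disjoint tied pairs. A nonzero term requires every pair to be a diseased–control pair and $H$ to contain them all. It also requires $y$ to be a positive combination of the $d$ gradients $\nabla(Y_i-Y_j)$, $(i,j)\in H$. Exactly one labeling of the $2d$ participants achieves this. Its $P_\theta$-probability is $\prod v_i^2+o(1)$, with one factor per pair.

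There are $\{1+o(1)\}n^{2d}/(2^dd!)$ choices of pairs. Given the $2d$ fields involved, the other fields are independent. So the rank of participant $i$ at such a point, divided by $n$, converges to $V_i(t)$. By bounded convergence,

$$\frac{E\chi(A_u)}{Q_n(u)}=\frac{(n^2\theta/2)^d}{d!}\left[\frac{h_d(\zeta)}{h_0(\zeta)}\,E\sum_{t\in\mathcal Z}\prod_{k=1}^dw\{V_{2k}(t)\}+o(1)\right],$$

where $w\equiv\rho(1-\rho)$ in part 1. In part 2, $n\theta\to\beta$ and $h_d/h_0\to1$. In part 1, $\zeta\to z_0$, $\theta\sigma\to z_0$, $Q_n(u)\to\bar\Phi(z_0)$ and $\sigma^2\sim\rho(1-\rho)n^3/12$. Substitution proves both parts. □

### A.4 | Proof of Theorem 3

Let $a_t$ be the centered rank vector scaled to unit length, so that $G(t)=\langle a_t,g\rangle$. We use an observation that goes back to Ylvisaker.[20] Given $G(t)=x$, each difference $G(s)-G(t)$ is a residual independent of $G(t)$, minus $(1-\langle a_s,a_t\rangle)x$. So the conditional probability that $t$ is the first maximizer, in a fixed ordering of $T$, is nondecreasing in $x$. Summing over $t$ shows that $\mathcal M_G$ is nondecreasing. Consequently, for $z\ge1$,

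$$P\{\max G\ge z+o(1/z)\}\sim P\{\max G\ge z\}. \tag{9}$$

Let $L_0=1+\log(n|T|)$. By passing to subsequences, it suffices to treat two cases.

*Case $z\le2L_0^4$.* Take $L=8L_0^8$, so that $z^2\le L/2$ and $e^{-L}=o\{\bar\Phi(z)\}$. Define $X$ with $p_i\equiv\rho_n$. The event $U(t)\ge u$ is $\langle a_t,X\rangle\ge\tilde z$, where $\tilde z=z(1-1/n)^{-1/2}=z+o(1/z)$. Put

$$\Theta_y(x)=\sum_t\frac{e^{\kappa z(\langle a_t,x\rangle-y)}}{1+\sum_se^{\kappa z(\langle a_s,x\rangle-y)}}.$$

Each summand satisfies the conditions of part 2 of Lemma 2, so $E^*\Theta_y(X)=\{1+o(1)\}E\Theta_y(g)+O(e^{-L})$. With $r=L^{-1/2}/z$,

$$I\{\max_t\langle a_t,x\rangle\ge y+r\}-e^{-L}\le\Theta_y(x)\le I\{\max_t\langle a_t,x\rangle\ge y-r\}+e^{-L}.$$

Taking $y=\tilde z\pm r$ and using (9), we obtain $P^*\{\max U\ge u\}\sim P\{\max G\ge z\}$. The same argument for one ranking gives $Q_n(u)\sim\bar\Phi(z)$.

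*Case $z>2L_0^4$.* Take $L=L_0$ and $N_t=\{s:|b_{st}|^2\le C_0L\}$. Lemma 3 applies, since $\|b_{st}\|_\infty\le\beta_n\le Cn^{-\delta}$.

Put $\bar c_{st}=z(a_s-a_t)$. By (3), $c_{st,i}=\{1+O(n^{-\delta})\}\bar c_{st,i}$. Also $\langle\bar c_{st},a_t\rangle=-|\bar c_{st}|^2/(2z)$. So, given $G(t)\ge z$, the variables $z\{G(s)-G(t)\}$ are jointly distributed as

$$\langle\bar c_{st},g\rangle-\frac{|\bar c_{st}|^2}2\left(1+\frac{Z_z-\langle a_t,g\rangle}z\right), \tag{10}$$

where $Z_z$ is an independent overshoot, as in the proof of Lemma 2.

Outside a negligible event, (10) is below $-1$ for all $s\notin N_t$ if $C_0$ is large. For all $s\in N_t$, it differs from $\langle c_{st},g\rangle-|c_{st}|^2/2$ by $O(Ln^{-\delta}+L^{3/2}/z)=o(1/\kappa)$. Lemma 3 therefore gives $\mathcal M^\circ(u)=\{1+o(1)\}\mathcal M_G^\circ(z)+o(1)$, where

$$\mathcal M_G^\circ(z)=\sum_tE\left\{\frac{e^{\kappa zG(t)}}{\sum_se^{\kappa zG(s)}}\ \Big|\ G(t)\ge z\right\}.$$

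As in the proof of (8),

$$\{1-o(1)\}P\{\max G\ge z+L^{-1/2}/z\}\le\bar\Phi(z)\mathcal M_G^\circ(z)\le P\{\max G\ge z\}.$$

By (9), and since $\mathcal M_G\ge1$, we conclude that $\mathcal M^\circ(u)\sim\mathcal M_G(z)$. The same holds at $u-a$, whose standardized threshold lies in $[L^4,z]$. The result follows from (8) and the monotonicity of $\mathcal M_G$. □

### A.5 | Proof of Theorem 4

By A2, and because $w\ge c$, the matrix $\Sigma_\lambda(t)$ is continuous and uniformly positive definite. Let $T_n=T\cap n^{-3}\mathbb Z^d$ and $L=\log(n|T_n|)$. Almost surely there are no ties on $T_n$. We first prove the theorem for the multiplicity factor $\mathcal M_n^{\rm gr}$ of this grid.

*A regular event.* Let $M_i$ be the larger of the suprema of $|\nabla V_i|$ and $\|\nabla^2V_i\|$. For $x\in[0,1]$, let $\nu_t(x)=n^{-1}\sum_iI\{V_i(t)\le x\}-x$. With probability $1-O(n^{-3d})$, the following hold for all $s,t\in T_n$:

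- (a) $\max_iM_i\le n^{0.05}$;
- (b) $\sup_x|\nu_t(x)|\le C(L/n)^{1/2}$;
- (c) $|\nu_s(x')-\nu_t(x)|\le n^{-0.65}$ whenever $|s-t|\le n^{-0.45}$ and $|x-x'|\le n^{-0.4}$;
- (d) $n^{-1}\sum_i\{V_i(s)-V_i(t)\}^2\ge c|s-t|^2$;
- (e) $\beta^2n^{-1}\sum_iw\{V_i(t)\}\nabla V_i(t)\nabla V_i(t)^{\mathsf T}$ is within $n^{-1/4}$ of $\Sigma_\lambda(t)$.

Each follows from a union bound over polynomially many events. Use Markov's inequality for (a), the Dvoretzky–Kiefer–Wolfowitz inequality for (b), and Rosenthal's inequality with a high moment for (d) and (e). For (c), the two indicators differ with probability $O(n^{-0.4})$. Apply Bernstein's inequality with $x,x'\in n^{-1}\mathbb Z$ and extend by monotonicity. Since $\mathcal M_n^{\rm gr}\le|T_n|=O(n^{3d})$, the complementary event contributes $O(1)$ to its mean. We therefore assume (a) to (e).

*Local geometry.* We have

$$b_{st,i}=\beta_n\big[V_i(s)-V_i(t)+\nu_s\{V_i(s)\}-\nu_t\{V_i(t)\}\big].$$

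By (b) and (d), $|b_{st}|\ge cn^{1/2}|s-t|-CL^{1/2}$. Let $N_t$ consist of the grid points within $r_n=C_1(L/n)^{1/2}$ of $t$. For large $C_1$, it contains all $s$ with $|b_{st}|^2\le C_0L$.

For $s\in N_t$, (a), (c) and Taylor's theorem give $b_{st,i}=\beta_n\nabla V_i(t)^{\mathsf T}(s-t)+O(n^{-0.65})$. Let $\Gamma$ be the $n\times d$ matrix with rows $\beta_nv_i\nabla V_i(t)^{\mathsf T}$. Using (b) and (e),

$$|c_{st}-\Gamma(s-t)|=O(n^{-0.15}),\qquad \Gamma^{\mathsf T}\Gamma=n\{\Sigma_\lambda(t)+o(1)\}.$$

So Lemma 3 applies with $\delta=1/4$.

Put $\Lambda=(\Gamma^{\mathsf T}\Gamma)^{1/2}$ and $\mathbf Z=\Lambda^{-1}\Gamma^{\mathsf T}g$, which is standard normal in $\mathbb R^d$. Outside a negligible event, $|\mathbf Z|\le CL^{1/2}$ with $C$ independent of $C_1$, and

$$f_t(g)^{-1}=\{1+o(1)\}\,e^{\kappa|\mathbf Z|^2/2}\sum_{s\in N_t}e^{-\kappa|\Lambda(s-t)-\mathbf Z|^2/2}.$$

Suppose $t$ is farther than $r_n$ from the boundary. For large $C_1$, the last sum is a Riemann sum equal to $\{1+o(1)\}n^{3d}(2\pi/\kappa)^{d/2}/\det\Lambda$. Since $Ee^{-\kappa|\mathbf Z|^2/2}=(1+\kappa)^{-d/2}$,

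$$Ef_t(g)=\{1+o(1)\}\,n^{-3d}\Big(\frac n{2\pi}\Big)^{d/2}\{\det\Sigma_\lambda(t)\}^{1/2}+O(e^{-3L}).$$

There are $O(r_nn^{3d})$ other grid points. For each of them, convexity provides at least $c(n^{5/2}L^{-3})^d$ grid points $s$ within distance $n^{-1/2}L^{-3}$. Their terms in $f_t(g)^{-1}$ are $1+o(1)$ outside a negligible event. The boundary layer thus contributes $O(r_nL^{3d}n^{d/2})+o(1)=o(n^{d/2})$.

Summing over $t$ gives $\mathcal M^\circ(u)\sim\mathcal V_\lambda n^{d/2}$. The shifted threshold in (8) has the same level $\lambda$. Hence $n^{-d/2}\mathcal M_n^{\rm gr}(u)\to\mathcal V_\lambda$ in $L^1$.

*Passing to the continuum.* Every $s\in T$ is within $C_2n^{-3}$ of some $t\in T_n$. Then $U(s)\le U(t)+D_t$, where $D_t$ counts the pairs $i<j$ with $|V_i(t)-V_j(t)|\le C_2n^{-3}(M_i+M_j)$. This count does not depend on the labels. The tilting identity and Lemma 1 give $Q_n(u-k)\le Ke^{\theta k}\le Cne^{\theta k}Q_n(u)$. With $k_n=\lceil n^{1/2}\rceil$, Lemma 1 also gives $Q_n(u-k_n)\sim Q_n(u)$. Therefore

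$$\mathcal M_n^{\rm gr}(u)\le\mathcal M_n(u)\le\{1+o(1)\}\mathcal M_n^{\rm gr}(u-k_n)+Cn\sum_{t\in T_n}e^{\theta D_t}I\{D_t>k_n\}. \tag{11}$$

Call participant $i$ *exceptional* at $t$ if $M_i>n$, or if $V_i(t)$ is within $2C_2n^{-2}$ of $V_j(t)$ for some $j<i$. Given the earlier participants, this has probability $O(1/n)$. So the number $H_t$ of exceptional participants has bounded exponential moments of every order. Each pair counted by $D_t$ contains an exceptional participant. Hence $\theta D_t\le\beta_nH_t$ and $Ee^{2\theta D_t}\le C$.

If all $M_i\le n$, each exceptional participant is paired with at most two nonexceptional ones, because the latter are more than $2C_2n^{-2}$ apart. In that case $D_t\le H_t^2+2H_t$. Thus $P(D_t>k_n)$ decays faster than any power of $n$, uniformly in $t$. By the Cauchy–Schwarz inequality, the last term of (11) tends to zero in $L^1$. Since $u-k_n$ also has level $\lambda$, the theorem follows. □
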